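# Accelerated Low Rank Optimization — Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's momentum is often combined with singular value truncation to keep the iterates exactly low rank. We prove that convergence is undecidable for two such methods: accelerated projected gradient for a rank constraint, and the non-monotone support projection method of Zhang and Liu for a rank penalty. For each method and each rational step size $s\le 1/L$, we construct one weighted low rank approximation problem with positive rational weights. No algorithm can tell from an exactly given initial point whether the iterates converge on this problem. As consequences, the asymptotic $O(1/t^2)$ rate claimed for the second method is false, and the transient of the convergent runs has no computable bound.

## 1 Introduction

Working with the rank itself, rather than the nuclear norm, gives exactly low rank iterates at the price of convexity. The two standard formulations are
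$$\min F(X)=g(X)+\lambda\operatorname{rank}(X)\qquad\text{and}\qquad \min\{g(X):\operatorname{rank}(X)\le r\}.$$
One of the simplest losses is that of weighted low rank approximation [14],
$$g(X)=\tfrac12\sum_{a,b}W_{ab}(X_{ab}-Y_{ab})^2,\qquad W_{ab}>0,\quad \max_{a,b} W_{ab}=1. \tag{1}$$
It is a strongly convex quadratic whose gradient has Lipschitz constant $L=1$.

Without momentum, proximal gradient descent with step $s<1/L$ converges on these problems from every initial point [2]. With momentum, guarantees are known under restricted conditioning [7], locally [17], or with a descent safeguard [10]. Tuzhilina and Hastie [16] apply Nesterov's scheme directly to (1). Zhang and Liu [19], adapting a method of Yang and Yu [18] for sparse vectors, truncate the extrapolated point to the current rank and claim an asymptotic $O(1/t^2)$ rate. Their proof uses $\|A-P_r(B)\|_F\le\|A-B\|_F$ for $\operatorname{rank}(A)\le r$, where $P_r$ is the truncated SVD. This fails for $r=1$, $A=\operatorname{diag}(0,1)$, $B=\operatorname{diag}(1.1,1)$. One may still hope that a small step, or some other checkable condition, separates the good runs from the bad ones.

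Earlier negative results concern the NP-hardness of global minimization [5], cycles of the heavy ball method [6, 9], and computation from inexact input [4]. Universal computation is known for piecewise affine maps and neural networks [8, 13], potential wells [15], and learning in games [1]. Like those works we simulate a machine, here a counter machine [11]. The difficulty is that the iteration is prescribed, its step may be tiny, its momentum varies with time, and its only nonlinearity is the truncation. Our contributions are the following.

- For both methods, Nesterov's momentum and every rational $s\in(0,1/L]$, convergence from a given initial point is undecidable for one fixed loss (1). The rank never increases along these runs (Theorem 2.9).
- For the convergent runs, no computable function of the initial point bounds the time at which the asymptotic regime begins (Corollary 2.10).
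- Theorem 2.8 of [19] is false under its own hypotheses (Theorem 2.11).

Our instances are large and ill-conditioned, and arithmetic is exact. We make no claim about monotone or restarted variants, or about the special loss $\|Y-DX\|_F^2$.

## 2 Algorithms and Convergence Analysis

Superscripts denote iterations. The map $P_r$ keeps the $r$ largest singular values, and $T_\theta$ keeps those exceeding $\theta$. We assume throughout:

**(M)** The momentum parameters $\beta_t\in[0,1]$ are nondecreasing, $1-\beta_t=O(1/t)$, and each $\beta_t$ is constructible, that is, obtained from rationals by field operations and square roots.

This covers $\beta_t=(t-1)/(t+2)$. It also covers Nesterov's choice [12], $\beta_t=(\alpha^{t-1}-1)/\alpha^t$ with $\alpha^0=1$ and $(\alpha^t)^2-\alpha^t=(\alpha^{t-1})^2$, because then $\beta_t=\sqrt{1-1/\alpha^t}-1/\alpha^t$ and $\alpha^t\ge(t+1)/2$ is increasing. We fix a rational $s\in(0,1]$ and put $\lambda=1/(8s)$, so that $\sqrt{2\lambda s}=1/2$.

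### 2.1 Accelerated Gradient Descent with Rank Truncation

Both methods start from $X^1=X^0$ and form $U^t=X^t+\beta_t(X^t-X^{t-1})$.

> **Algorithm P** (rank penalty; Algorithm 2 of [19]).
> $V^t=P_{\operatorname{rank}(X^t)}(U^t)$, and $X^{t+1}=T_{\sqrt{2\lambda s}}(V^t-s\nabla g(V^t))$.

> **Algorithm C** (rank constraint).
> $X^{t+1}=P_r(U^t-s\nabla g(U^t))$.

We first reduce them to an iteration on vectors. A *block system* is a vector $x$ whose coordinates are divided in two ways: into $r+1$ *columns* $x_{[c]}$, and into *blocks* of size one or two. The coordinates of a block of size two lie in different columns. Each block $B$ has a rational *rest value* $y_B$ and a rational Hessian $0\prec H_B\preceq sI$. A Hessian of size two has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues called $\mu_+$ and $\mu_-$. Let $y$ and $H$ collect these data. We call $H(x-y)$ the *force* at $x$.

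**Lemma 2.1.** *For every block system there are a loss (1) with rational data and a rational linear isometry $x\mapsto X(x)$ such that $Y=X(y)$ and $s\nabla g(X(x))=X(H(x-y))$. The sum $X(x)=\sum_cX(x_{[c]})$ is a singular value decomposition, with singular values $\|x_{[c]}\|$.*

Put $u^t=x^t+\beta_t(x^t-x^{t-1})$. The *bid* is $b^t=u^t$ in Algorithm P and $b^t=u^t-H(u^t-y)$ in Algorithm C. The column whose bid has the least norm is *struck* at time $t$. Let $\Pi^t$ set that column to zero, and consider
$$x^{t+1}=\Pi^t\big(v^t-H(v^t-y)\big),\qquad v^t=\Pi^tu^t\ \text{ in P},\qquad v^t=u^t\ \text{ in C}. \tag{2}$$
By Lemma 2.1, this is Algorithm C. It is also Algorithm P whenever exactly one column of $x^t$ vanishes and
$$\text{all columns of }H(v^t-y)\text{ have norm}\le\tfrac14,\text{ and all unstruck bids have norm}>\tfrac34. \tag{3}$$
In that case exactly one column of $x^{t+1}$ vanishes. We analyze (2) and verify (3) at the end.

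A block takes a *free step* when none of its coordinates is struck. Its *deviation* is $\|x_B^t-y_B\|+\|x_B^{t-1}-y_B\|$, and its *energy* is
$$E^t=\tfrac12\langle x_B^t-y_B,H_B(x_B^t-y_B)\rangle+\tfrac12\|x_B^t-x_B^{t-1}\|^2 .$$

**Lemma 2.2.**

*(a) Free steps do not increase the energy. The forces on the block at $x^t$ and $u^t$ have norm at most $2\sqrt{2\|H_B\|E^t}$.*

*(b) For $\beta\equiv1$, the free motion of $\xi=x-y$ along an eigenvector with eigenvalue $\sin^2\vartheta$ is*
$$\xi^{t+j}=\psi_j\xi^{t+1}-\cos^2\!\vartheta\;\psi_{j-1}\xi^t,\qquad \psi_j=\cos^{j-1}\!\vartheta\,\frac{\sin j\vartheta}{\sin\vartheta}.$$

*(c) For every large integer $J$ there is an angle $\vartheta(J)\ge J^{-1/2}$, tending to zero and with $\sin^2\vartheta$ rational, such that $\cos^J\vartheta\asymp\vartheta^{0.4}$ and*
$$|\psi_{aJ+e}|\asymp\vartheta^{0.4a-1}\qquad(a=1,2,3,4,\ \ |e|\le2).$$
*The implied constants are absolute.*

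### 2.2 Simulation of a Counter Machine

A struck column reappears through the momentum term if another column underbids it. The zero column can therefore travel forever. We send it along chains of columns, and let it choose the next chain according to a finite program.

**Definition 2.3.** A *program* is a finite set of *units*: registers $R_0,\dots,R_p$, calls, track units, and one halting unit. The track units are partitioned into *tracks*. Each track is a sequence of at least eight units that leads to a call or to the halting unit. One track is the starting track. Each call $c$ names a register $R(c)$ and has two private tracks $c^+$ and $c^-$.

An *itinerary* begins with the starting track. After a call $c$, it continues either with $R(c)$ and then $c^+$ (the call is *accepted*), or directly with $c^-$ (the call is *refused*). It ends if it reaches the halting unit. Its positions $0,1,2,\dots$ are called *slots*.

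Our programs work in rounds $m=0,1,\dots$. With $M=10(p+1)$, round $m$ offers $R_i$ the slot $10+4Mm+10i$ by a *mandatory* call. It may also offer $R_i$ the slot $M$ later by an *optional* call, and it always does so for $R_0$. Put $a_{i,m}=1$ if this optional call is made and accepted, and $a_{i,m}=0$ otherwise. For an input $N\in\mathbb N$, define
$$d_{1,0}=4N+2,\qquad d_{i,0}=2\ \ (i\ge2),\qquad d_{i,m+1}=d_{i,m}+a_{0,m}-a_{i,m}.$$
Round $m$ is *correct* if its mandatory calls are accepted and, for $i\ge1$, any optional call to $R_i$ is accepted when $d_{i,m}\ge1$ and refused when $d_{i,m}\le-1$.

**Lemma 2.4.** *For every recursively enumerable $S\subseteq\mathbb N$ there is a program with the following properties.*

*(a) If the rounds before $m$ are correct, then $|d_{i,m}-d_{i,0}|\le C\sqrt m$, with $C$ absolute.*

*(b) Suppose all rounds are correct and, if the itinerary is infinite, $a_{0,m}$ is not eventually constant. Then the itinerary halts if and only if $N\in S$.*

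**The block system.** Each unit receives a chain of $\Delta$ columns, the first of which is its *head*. The halting unit receives only a head. There is also one *spare* column. The head of the first unit of the starting track is the *starting head*.

Let $h_0=6$ in P and $h_0=0$ in C. Heads are assigned *levels*:

- $h=h_0+3$ for the halting unit;
- $h=h_0+2$ for the registers and the second unit of the starting track;
- $h=h_0+1$ for all other units.

Columns other than heads have level $0$. For a small rational $\epsilon\le s/3$, put $\kappa=\epsilon/200$. The *depth* of a column is $(1-\|b^t_{[c]}\|^2)/\kappa$, so the deepest column is struck.

Let $\mathcal N(v)$ be the set of units that occur one or two slots after $v$ in some itinerary. Put $\vartheta=\vartheta(\Delta)$ and $\varphi=\vartheta(M\Delta)$. The blocks are as follows.

1. **Links** pass the zero column along a chain. Each two consecutive columns of a chain share a block with rest value $(2,3)/20$, $\mu_+=\epsilon^2$ and $\mu_-=2\epsilon+\epsilon^2$.
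2. **Bodies and guards** keep a struck column out of the competition until it has recovered. Each column except the spare column and the starting head has one scalar block of each kind. The guard has a tiny rest value $\gamma>0$. The body has a positive rest value, chosen so that the rest values of the body and links give a depth within $0.01$ of the column's level. The curvatures $\mu_b,\mu_g\le\epsilon$ are fixed in Lemma 2.6.
3. **Inhibitors** enforce the program. For each non-halting unit $v$ and each unit $w\notin\mathcal N(v)\cup\{v\}$, a block has its first coordinate in the head of $v$ and its second in the head of $w$. Its rest value is $(\zeta,0)$, with rational $\zeta\asymp\vartheta^{0.1}$, and $\mu_+=\sin^2\vartheta$, $\mu_-=\epsilon$.
4. **Cells** store the counters. The head of each register has a scalar block with rest value $0$ and curvature $\sin^2\varphi$.
5. **Fuses** start the computation at a late time $t_*$. The spare column and the starting head each have one scalar block, specified in Lemma 2.5.

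Blocks of the first three kinds start at their rest values. Cells start at small rational multiples of $\sqrt[3]2$. We choose the parameters in this order: $\epsilon$; the bodies and guards; a large $\Delta$; a large $t_*$; the fuses and the initial cells.

**Lemma 2.5.** *The fuses can be chosen with rational data so that the following holds. Before time $t_*$, all blocks outside the spare column take free steps. The vector $x^{t_*}$ vanishes exactly on the spare column, and the starting head is struck at $t_*$. Afterwards, as long as they are not struck, both fuses have bids of modulus greater than $5/4$. In P their forces never exceed $1/8$.*

The strikes *follow an itinerary* if the columns of the unit in slot $j$ are struck in order, starting at time $t_*+j\Delta$. The *age* of a column is the time since it was last struck, and is $\infty$ if it never was. Its *core depth* counts only the body, guard and link coordinates, so it is at least the depth.

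**Lemma 2.6.** *The bodies and guards can be chosen so that the following holds if the strikes before time $t$ follow an itinerary. The core depth at time $t$ of each column with a body is at most $0.1$ above its entry in the table. It is also at most $0.1$ below that entry if the age is at least $\Delta$, or if the column is the halting head at age $1$.*

| Column | P | C |
|---|---|---|
| successor in its chain of the column struck at $t-1$ | $12$ | $12$ |
| non-halting head of age $1$ | $h$ | $h+8$ |
| interior column of a chain, of age $1$ | $6$ | $8$ |
| last column of a chain of length $\Delta$, of age $1$ | $6$ | $0$ |
| any other head | $h$ | $h$ |
| any other column | $0$ | $0$ |

*If only the halting head is struck after the itinerary ends, the upper bounds persist for the other columns.*

**Lemma 2.7.** *From time $t_*$ on, the strikes follow an itinerary without ties. A call is accepted if the bid $b$ of the register's cell satisfies $b^2\le\kappa/2$, and refused if $b^2\ge2\kappa$. Whenever the itinerary strikes a coordinate of an inhibitor, that inhibitor has deviation at most $\vartheta^{0.1}\zeta$. If the halting head is reached at time $t$, it is struck again at $t+1$.*

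**Lemma 2.8.** *There are initial cell values and a rational $\rho\in(0,1)$ with the following property. For every $N$, if the initial cell of $R_1$ is multiplied by $\rho^N$, then the hypotheses of Lemma 2.4(b) hold. A cell has modulus $O(\varphi^{-0.1})$ whenever it is struck.*

### 2.3 Undecidability of Convergence

**Theorem 2.9.** *Fix Algorithm P or C, a rational step size $s\in(0,1]$, momentum satisfying (M), and a recursively enumerable set $S\subseteq\mathbb N$. There are a loss (1) with rational $W$ and $Y$, an integer $r$, matrices $A,B$ over $\mathbb Q(\sqrt[3]2)$, and a rational $\rho\in(0,1)$ such that every run from*
$$X^0=A+\rho^NB,\qquad N\in\mathbb N,$$
*has the following properties.*

*(a) Every truncation is unique and the iterates are bounded. Their rank is non-increasing and eventually equals $r$. In Algorithm P, $\sigma_{\max}(\nabla g)\le G:=1/(2s)$ at all $X^t$ and $V^t$, and $s\le\min\{2\lambda/G^2,1/L\}$.*

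*(b) If $N\in S$, the iterates converge at a geometric rate.*

*(c) If $N\notin S$, then $\|X^{t+1}-X^t\|_F\ge1/2$ for all $t>t_*$, where $t_*$ does not depend on $N$.*

**Corollary 2.10.** *Use Nesterov's momentum or $\beta_t=(t-1)/(t+2)$. For either algorithm and every rational $s\in(0,1]$, there is a fixed instance with loss (1) for which convergence from a given $X^0$ over $\mathbb Q(\sqrt[3]2)$ is undecidable. Moreover, no computable function $\tau$ has the property that every convergent run satisfies $\|X^{t+1}-X^t\|_F<1/2$ for all $t\ge\tau(X^0)$.*

Theorem 2.8 of [19] assumes that $g$ is convex and $L$-smooth, that $\sigma_{\max}(\nabla g)\le G$ everywhere, and that $s\le\min\{2\lambda/G^2,1/L\}$. It asserts $F(X^t)-F(X^*)\le O(1/t^2)$ for any limit point $X^*$ of Algorithm P.

**Theorem 2.11.** *For every rational $s\in(0,1]$ there are a loss and a $\lambda$ satisfying these assumptions with $L=1$, and a bounded run of Algorithm P with Nesterov's momentum, such that $\limsup_tF(X^t)>F(X^*)$ for some limit point $X^*$.*

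The Appendix contains the proofs.

## References

[1] G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. EC, 2023.

[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[3] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[4] A. Bastounis, A. C. Hansen, V. Vlačić. The extended Smale's 9th problem. arXiv:2110.15734.

[5] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[6] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[7] R. Khanna, A. Kyrillidis. IHT dies hard: provable accelerated iterative hard thresholding. AISTATS, 2018.

[8] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.

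[9] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[10] H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS, 2015.

[11] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[12] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[13] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[14] N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML, 2003.

[15] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.

[16] E. Tuzhilina, T. Hastie. Weighted low rank matrix approximation and acceleration. arXiv:2109.11057.

[17] T. Vu, R. Raich. Accelerating iterative hard thresholding for low-rank matrix completion via adaptive restart. ICASSP, 2019.

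[18] Y. Yang, J. Yu. Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. UAI, PMLR 115, 2020.

[19] M. Zhang, K. Liu. Strictly low rank constraint optimization — an asymptotically $O(1/t^2)$ method. arXiv:2307.14344.

## A Proofs for Subsection 2.1

**Proof of Lemma 2.1.** Take $k=4^n\ge r+1$ and label the columns by distinct elements of $\mathbb F_2^{2n}$. The matrix $Q=2^{-n}((-1)^{a\cdot b})_{a,b}$ is rational, symmetric and orthogonal. For a block $B$, let $D_B(x)$ be the $k\times k$ diagonal matrix holding each coordinate of $B$ at the label of its column.

Define $X(x)$ by stacking the matrices $QD_B(x)Q$ and one zero row. The stack of the $D_B(x)$ has orthogonal columns of norms $\|x_{[c]}\|$. The matrix $X(x)$ arises from it by fixed orthogonal maps on both sides and the added row. This gives the isometry and the singular value decomposition.

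Put $Y=X(y)$ and give the extra row weight $1$. For a scalar block, give all entries of $QD_BQ$ the weight $H_B/s$. For a block $(\xi,\xi')$ with labels $i,j$, the $(a,b)$ entry is
$$k^{-1}(-1)^{(a+b)\cdot i}\big(\xi+(-1)^{(a+b)\cdot(i+j)}\xi'\big).$$
Give it weight $\mu_+/s$ if the inner sign is positive, and $\mu_-/s$ otherwise. Entrywise multiplication by $sW$ then multiplies $\xi\pm\xi'$ by $\mu_\pm$, which is the action of $H_B$. ∎

**Proof of Lemma 2.2.** (a) For a convex $1$-smooth function $f$ and $x^+=u-\nabla f(u)$, we have [3, Lemma 2.3]
$$f(x^+)+\tfrac12\|x^+-x\|^2\le f(x)+\tfrac12\|u-x\|^2 .$$
Since $\beta_t\le1$, the energy does not increase. Both $\|H_B(x_B^t-y_B)\|$ and $\|H_B(u_B^t-x_B^t)\|$ are at most $\sqrt{2\|H_B\|E^t}$.

(b) The recurrence $\xi^{t+1}=\cos^2\vartheta\,(2\xi^t-\xi^{t-1})$ has characteristic roots $e^{\pm i\vartheta}\cos\vartheta$.

(c) The solution $\vartheta_0\in(0,\pi/2)$ of $\cos^J\vartheta_0=\vartheta_0^{0.4}$ has order $\sqrt{(\log J)/J}$. Move it by at most $7/J$ so that $J\vartheta$ is within $0.01$ of $\pi/5$ modulo $2\pi$ and $\sin^2\vartheta$ is rational. This changes $\vartheta$ and $\cos^J\vartheta$ by factors $1+o(1)$. The numbers $\sin((aJ+e)\vartheta)$ stay away from zero, and (b) gives the claim. ∎

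## B Proofs for Subsection 2.2

**Proof of Lemma 2.4.** A counter machine has instructions that increase a counter, decrease it or branch if it is zero, and halt. By [11], some such machine halts exactly for $N\in S$ when started with $N$ in its first counter and zero in the others.

We slow this machine down with two additional counters. After the $j$th original instruction, increase the first of them to $j$, move its contents to the second, and move them back. After $m$ instructions, every counter is then within $O(\sqrt m)$ of its initial value. Let $p$ be the total number of counters.

Represent the value $n_i$ of counter $i$ by $d_i=4n_i+2$. In each round the controller first learns $a_{0,m}$. It then treats each register $R_i$, $i\ge1$, as follows.

- *Keep the counter.* Make the optional call exactly when $a_{0,m}=1$. It is accepted because $d_i\ge2$, so $d_i$ is unchanged.
- *Increase it.* Make no optional calls until $d_i$ has risen by $4$.
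- *Decrease it or detect zero.* Make the optional call in every round until $d_i$ has fallen by $4$ or a call is refused. If $n_i\ge1$, no call is refused. If $n_i=0$, a refusal comes first, since $d_i$ cannot pass from $-1$ to $-2$. After that refusal $d_i\le1$. Make no optional calls until $d_i$ is back at its starting value $2$.

The controller needs only the current instruction and the bounded change of $d_i$ during it, so it has finitely many states. Each instruction takes at least one round, which gives (a). Each takes finitely many rounds if $a_{0,m}$ is not eventually constant, which gives (b).

Finally, create one call for each controller state and position in the round at which a call is made. Offered slots are at least ten apart, so tracks of length at least eight realize the prescribed timing. Refusal tracks of mandatory calls lead to the halting unit. ∎

**Proof of Lemma 2.5.** First give a fuse the linear potential $fx$ with $f>0$. Its free motion is $x^{t+1}=x^t-f\nu_{t+1}$, where $\nu_1=0$ and $\nu_{t+1}=\beta_t\nu_t+1$. Since $\beta_t\to1$, we have $\nu_t\to\infty$.

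To *aim* a fuse at time $\tau$, take $f=2/\nu_\tau$ and choose $x^0$ so that $x^\tau=0$. Then $x^{\tau-1}=2$, and $f$ is small for large $\tau$. Its bid is at least $2$ before time $\tau-1$, has modulus at most $f$ at time $\tau-1$, and is below $-3/2$ afterwards.

Aim the fuse of the starting head at $t_*+1$. At time $t_*$ this head has a bid of norm below $1/4$. Until then, every column with a body has a bid of norm above $0.9$. Its force comes only from a cell, which we take small.

- In P, aim the spare fuse at $t_*$. For $t<t_*$ all $r+1$ columns are nonzero, so $V^t=U^t$. Thresholding removes only the spare column, at step $t_*-1$.
- In C, give the spare fuse $f=1/2$ and $x^0=0$. Its bid is $-1/2$ up to time $t_*$, so it is struck at every earlier step. It is not struck at $t_*$, and its later bids are at most $-1-\beta_{t_*+1}/2<-5/4$.

It remains to make the fuses quadratic. In each free step, $\hat E^t=fx^t+\frac12(x^t-x^{t-1})^2$ falls by at least $f^2/2$. Hence $\hat E^{t'}<-3f$ at some $t'>t_*+1$. Replace the potential by $fx+\mu x^2/2$ with a small rational $\mu>0$, add $\mu (x^t)^2/2$ to $\hat E^t$, and approximate $f$ and $x^0$ by rationals. All the required inequalities up to time $t'$ persist.

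By Lemma 2.2(a), $\hat E^t<-3f$ for all $t\ge t'$. Thus $x^t<-3$, and the energy $\hat E^t+f^2/(2\mu)$ is at most $f^2/(2\mu)$. The forces are therefore at most $2f$, and the bounds on the bids follow. ∎

**Proof of Lemma 2.6.** We first compute with $\beta\equiv1$, starting from rest.

*Links.* Strike the first coordinate at time $0$ and the second at time $1$. We work in units of $1/20$ and omit terms $O(\epsilon^2)$.

In P we get $x^1=(0,3-2\epsilon)$. The bid at time $1$ is $(-2,\,3-4\epsilon)$, and the second coordinate bids $-3+2\epsilon$ at time $2$.

In C we get $x^1=(0,3)$, and the bid at time $1$ is $(-2+4\epsilon,\,3-4\epsilon)$. At time $2$ we have $u-y=(-6+8\epsilon,-6)$, whose force is $O(\epsilon^2)$. So the second coordinate bids $-3$.

The resulting changes of depth, up to $O(\epsilon)$, are:

| | first coordinate, time 1 | second, time 1 | second, time 2 |
|---|---|---|---|
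| P | $0$ | $12$ | $6$ |
| C | $8$ | $12$ | $0$ |

Adding these contributions to the levels gives the table in the lemma. Fix $\epsilon$ so that the errors are below $0.01$. The bodies then have rest values in $[0.95,1]$.

*Bodies and guards.* By Lemma 2.2(b), a scalar block struck from its rest value $y$ has, at age $j$, a bid tending to $-jy$ as its curvature tends to zero. Choose $\gamma$ with $\gamma^2\le\kappa/1000$ and put $J_1=\lceil2/\gamma\rceil$. Choose $\mu_b$ so small that a body changes the depth by less than $0.01$ at age $1$, and has a bid of modulus above $3/2$ at ages $2,\dots,J_1$.

Call a body or link *calm* if its energy is at most a small positive threshold. Take the threshold so small that a calm block changes the depth by less than $0.01$, and that the finitely many strict inequalities above hold when the strikes begin from any calm state. Free motion is exponentially stable. So there is $J_2\ge J_1$ such that these blocks have less than half the threshold energy $J_2$ steps after their first strike.

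Next choose $\mu_g$ so small that a guard has a bid of modulus above $3/2$ at ages $J_1,\dots,J_2$. Define calm guards in the same way. Require also that a calm guard has its value and bid within $\gamma/2$ of $\gamma$, and that its bid at age $1$ has modulus below $2\gamma$. Guards are calm again at some age $J_3\ge J_2$. Take $\Delta\ge J_3$.

*Actual momentum.* All these inequalities are strict and concern compact sets of states over finitely many steps. They therefore hold for the actual $\beta_t$, $t\ge t_*$, once $t_*$ is large. By Lemma 2.2(a), a calm block stays calm until it is struck. A unit recurs only after at least eight slots, so by induction every use of a body, guard or link begins from a calm state.

At ages $2,\dots,J_2$, the body or the guard makes the core depth negative. At later ages the body and links are calm, except for the incoming link of the column that is next in its chain. A guard can only lower the depth, and a calm guard lowers it by less than $0.01$. This proves both bounds. The upper bounds use no further strikes, so they persist after halting. ∎

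**Proof of Lemma 2.7.** We argue by induction on time. Constants may depend on $\epsilon$ and on the program, but not on $\Delta$. Call a unit *eligible* if it can extend the itinerary followed so far.

*Step 1: inhibitors.* By Lemma 2.2(b) and (c), for $1\le a\le8$ an inhibitor's deviation is multiplied by at most $C\vartheta^{0.4a-1}$ during $a$ slots of free steps. The mode with eigenvalue $\epsilon$ decays faster than every power of $\vartheta$. The bound holds for the actual momentum when $t_*$ is large.

For $a\ge8$ the factor is at most $C\vartheta^{1.2}$. Indeed, the energy does not increase after the eighth slot, and $\sqrt E\le C\cdot\text{deviation}\le C'\vartheta^{-1}\sqrt E$.

A strike on the second coordinate acts as a bounded linear map, since that coordinate has rest value zero. A strike on the first also adds a deviation $O(\zeta)$.

We claim that the deviation is at most $\vartheta^{0.1}\zeta$ at the start of any slot for which either of the inhibitor's two units is eligible. By induction, each earlier strike left a deviation $O(\zeta)$. If there was none, the inhibitor is at rest. If the last one was at least three slots ago, the deviation is now $O(\vartheta^{0.2}\zeta)$.

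Otherwise, the definition of $\mathcal N$ and the eight-slot spacing leave one possibility: the last strike was on the second coordinate, and the first unit is now eligible. Any earlier strike preceded that one by at least six slots. The deviation was then $O(\vartheta^{1.2}\zeta)$, and it is now $O(\vartheta^{0.6}\zeta)$. This proves the claim.

A strike on the first coordinate therefore excites the $(1,1)$ mode with amplitude $\asymp\zeta$. By Lemma 2.2(c), at the start of each of the next two slots both coordinates have bids of modulus at least $c\,\vartheta^{-0.2}\zeta$. This exceeds $1$ for large $\Delta$, so both heads have negative depth at those times.

*Step 2: the surviving heads.* If the last two units were $v',v$, only heads of units in $\mathcal N(v')\cap\mathcal N(v)$ can have positive depth at the start of the next slot. This intersection is exactly the set of eligible units. To see this, number the units of a track by subscripts. Then
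$$\mathcal N(c)=\{R(c),c_1^+,c_1^-,c_2^-\},\qquad \mathcal N(R)\subseteq\{c_1^+,c_2^+:R(c)=R\}.$$
For the unit just before a call $c$, the set $\mathcal N$ is $\{c,R(c),c_1^-\}$. For any other track unit it consists of the next two units, or of the halting unit alone. Intersecting these sets along an itinerary gives the assertion.

In slot $1$ there is no $v'$. The survivors are then the second and third units of the starting track, and the second has the higher level.

*Step 3: the strike.* In the middle of a slot, the next column of the chain has depth at least $11.9$ and every other column has depth at most $10.1$, by Lemmas 2.5 and 2.6. So the next column is struck.

At the start of a slot, columns other than heads have depth at most $h_0+0.1$. By Step 1, an eligible head has depth within $0.2$ of its level if its cell is ignored and $\Delta$ is large. Hence an eligible head is struck.

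After a call, the contest is between $R(c)$ and $c_1^-$. Without the cell, $R(c)$ is deeper by an amount in $[0.6,1.4]$. The cell reduces its depth by $b^2/\kappa$, which gives the stated thresholds. All coordinates other than cells are constructible, and $b$ is $\sqrt[3]2$ times a constructible number. A tie would make $\sqrt[3]4$ constructible, which is false.

Finally, at age $1$ the halting head has depth at least $h_0+2.8$, while all other columns have depth at most $h_0+2.1$. So it is struck again. ∎

**Proof of Lemma 2.8.** Put $J=M\Delta$. Let $t_{i,m}=t_*+(10+4Mm+10i)\Delta$ be the time of the mandatory visit to $R_i$ in round $m$. Let $\ell_{i,m}$ be the logarithm of the modulus of its cell at that time.

*Step 1: gains.* Suppose a cell has value $z$ when it is struck. For $\beta\equiv1$, its value $j$ steps later is $-\cos^2\varphi\,\psi_{j-1}z$, and its bid has modulus $\asymp|\psi_jz|$. Between two mandatory visits, the cell runs freely either for $4J$ steps, or for $J$ and then $3J$ steps. Thus
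$$\ell_{i,m+1}=\ell_{i,m}+\Gamma_{a_{i,m}}(t_{i,m}).$$
Here $\Gamma_0(t)$ and $\Gamma_1(t)$ are logarithms of moduli of polynomials in $\beta_{t+1},\dots,\beta_{t+4J}$. The polynomials do not vanish at $\beta\equiv1$, so $\Gamma_0$ and $\Gamma_1$ are Lipschitz near that point.

Let $\Lambda$ be the value of $\Gamma_1-\Gamma_0$ at $\beta\equiv1$. Then $e^\Lambda$ is rational. Lemma 2.2(c) gives, for large $t_*$ and with absolute constants,
$$\Lambda=\log(1/\varphi)+O(1),\qquad \Gamma_0=-0.6\Lambda+O(1),\qquad\Gamma_1=0.4\Lambda+O(1).$$
The cell's bid has modulus $\exp(\ell_{i,m}+0.6\Lambda+O(1))$ at the optional call, and $\exp(\ell_{i,m+1}+O(1))$ at the next mandatory call. By Lemma 2.7, for large $\Delta$,
$$\text{an optional call is accepted if }\ell_{i,m}\le-0.7\Lambda,\text{ and refused if }\ell_{i,m}\ge-0.5\Lambda. \tag{4}$$

Take the initial cells so small that $\ell_{i,0}\le-\Lambda$ and the first mandatory calls are accepted. Then (4) gives $\ell_{i,m}\le-0.05\Lambda$ for all $m$. So all mandatory calls are accepted, and a struck cell has modulus $O(\varphi^{-0.1})$. It also follows that $a_{0,m}$ cannot be eventually constant, and that $\ell_{0,m}\ge-1.4\Lambda$ in every round after the first refusal by $R_0$.

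*Step 2: initial values.* The free motion of a cell with $x^0=x^1=1$ never vanishes at two consecutive times. After a late zero it is nonzero for the next $p+1$ steps, since $\psi_1,\dots,\psi_{p+1}>0$ for small $\varphi$. Among any $p+2$ consecutive large choices of $t_*$, one therefore makes it nonzero at all the times $t_{i,0}$. Fix such a choice and put
$$e_{i,m}=\ell_{i,m}-\ell_{0,m}+\Lambda d_{i,m}\qquad(i\ge1).$$
Choose the initial cells so that $|e_{i,0}|<1$ for $N=0$. With $\rho=e^{-4\Lambda}$, the same holds for every $N$.

*Step 3: the varying momentum does not corrupt the counters.* Suppose the rounds before $m$ are correct. Put
$$\Lambda_j=\Gamma_1(t_{0,j})-\Gamma_0(t_{0,j}),\qquad \omega_j=\beta_{t_{0,j+2}}-\beta_{t_{0,j}}.$$
Constants may now depend on $\Delta$, but not on $t_*$ or $N$. Since $\beta_t$ is monotone, $|\Lambda_{j+1}-\Lambda_j|\le C\omega_j$ and
$$e_{i,j+1}-e_{i,j}=(\Lambda-\Lambda_j)(d_{i,j+1}-d_{i,j})+O(\omega_j).$$
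As $\Lambda_j\to\Lambda$, summation by parts gives
$$\sum_{j<m}(\Lambda-\Lambda_j)(d_{i,j+1}-d_{i,j})=\sum_{j\ge0}(\Lambda_{j+1}-\Lambda_j)\big(d_{i,\min(j+1,m)}-d_{i,0}\big).$$
By Lemma 2.4(a), a second summation by parts, and (M),
$$|e_{i,m}-e_{i,0}|\le C\sum_{j\ge0}\omega_j\sqrt{j+1}\le C\sum_{j\ge0}\frac1{(t_*+j)\sqrt{j+1}}=O(t_*^{-1/2}).$$
Hence $|e_{i,m}|\le2$ for large $t_*$.

If $d_{i,m}\ge1$, then $\ell_{i,m}\le-1.05\Lambda+2\le-0.7\Lambda$. If $d_{i,m}\le-1$, then $R_0$ has already refused a call, because otherwise $d_i$ could not have decreased. In that case $\ell_{i,m}\ge-0.4\Lambda-2\ge-0.5\Lambda$. By (4), round $m$ is correct, which completes the induction. ∎

## C Proofs for Subsection 2.3

**Proof of Theorem 2.9.** Embed the block system by Lemma 2.1. Let $B$ be the image of the initial cell of $R_1$, and let $A$ be the image of the rest of the initial vector. By Lemmas 2.4, 2.7 and 2.8, the itinerary halts exactly when $N\in S$.

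*Forces.* Energy can increase only at a strike. After a strike it is $O(1)$ for a body, guard or link, $O(\zeta^2)$ for an inhibitor, and $O(\varphi^{-0.2})$ for a cell. By Lemma 2.2(a), the corresponding forces at $x^t$ and $u^t$ are $O(\sqrt\epsilon)$, $O(\zeta)$ and $O(\varphi^{0.9})$. The same bounds hold at $v^t$, because a struck coordinate has a bid of size $O(1)$, $O(\zeta)$ or $O(\varphi^{-0.1})$, respectively.

A column has at most two links, and its number of inhibitors does not depend on $\Delta$. For small $\epsilon$ and large $\Delta$, these forces therefore have norm at most $1/8$ in each column.

*Halting.* If the halting head is struck twice, its part of $u^t$ then vanishes, so its bid has norm at most $1/8$. The other columns have bids of norm above $0.9$ by Lemmas 2.5 and 2.6. So the halting head is struck again.

From then on, each block takes free steps for its quadratic restricted to the other columns. Energies do not increase, the force bounds persist, and the halting head is struck forever. Each remaining block follows a linear recurrence whose matrices tend, by Lemma 2.2(b), to a matrix of spectral radius below one. The iterates of (2) thus converge geometrically.

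*Not halting.* At every time $t>t_*$, a calm body is set to zero. Hence $\|x^{t+1}-x^t\|\ge1/2$.

*Identification with the algorithms.* Together with Lemma 2.5, the force bounds give the first half of (3). Lemmas 2.5 and 2.6 give the second half. So (2) is the actual run from time $t_*$ on, and Lemma 2.5 describes it before that time. This proves (b) and (c).

There are no ties, and all energies are bounded. In C the rank is always $r$. In P it falls once, from $r+1$ to $r$. Finally, $\sigma_{\max}(s\nabla g)$ is the largest column norm of the force, and $2\lambda/G^2=s$. This proves (a). ∎

**Proof of Corollary 2.10.** Take $S$ recursively enumerable and undecidable. The first assertion follows from Theorem 2.9. If $\tau$ existed, we could compute the step at time $\max\{\tau(X^0),t_*+1\}$ in exact algebraic arithmetic. Comparing its length with $1/2$ would decide whether $N\in S$. ∎

**Proof of Theorem 2.11.** Take $S=\emptyset$ and $N=0$. Form a second block system by adding a copy of the guard to the second column of $R_0$. Lemma 2.6 has enough margin for this copy, and the contests between heads do not involve it. The two runs therefore have the same strikes and agree in all common coordinates.

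Their objective values differ by $\mu_g(z^t-\gamma)^2/(2s)$, where $z^t$ is the added coordinate. In every round, $|z^t-\gamma|$ is at most $\gamma/2$ before a strike and equals $\gamma$ after it. So in at least one of the two runs, $F(X^t)$ does not converge.

That run is bounded and eventually has exactly $r$ nonzero singular values, all above $1/2$. Hence it has a limit point $X^*$ with $F(X^*)=\liminf_tF(X^t)<\limsup_tF(X^t)$.

To make the gradient bound global, replace $g$ by
$$\hat g(X)=\max_{\sigma_{\max}(Z)\le G}\ \langle Z,X\rangle-g^*(Z).$$
The conjugate $g^*$ is $1$-strongly convex. So $\hat g$ is convex and $1$-smooth, and its gradient is the maximizer $Z$. Its value and gradient agree with those of $g$ wherever $\sigma_{\max}(\nabla g)\le G$. By Theorem 2.9(a), the run and its objective values are unchanged. ∎
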